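\documentclass[11pt,oneside,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}_{d-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\cond}[1]{\ensuremath{\mathbf{(B}_{#1}\mathbf{)}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Dimension Free Rates for the\\ Quantile Surfaces of Log-Concave and Smooth Laws}
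\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the quantile surfaces of a law on $\R^d$, $d\geq 2$, can be estimated from $n$ observations, uniformly over all directions and over a compact interval of levels in $[1/2,1)$. Over the log-concave laws whose covariance has norm at most $1$ and trace at most $\tau$, where $1\leq\tau\leq\min(n,d)$, the minimax risk has the exact order
$\min\{(d\tau)^{1/4}n^{-1/2},(\tau/n)^{2/5}\}$.
The best dimension free rate is therefore $n^{-2/5}$. It is attained by averaging the empirical surfaces over neighboring levels, while the empirical surfaces themselves only reach $n^{-1/3}$, even over Gaussian laws. Without log-concavity or a density on $\R^d$, the exponent $2/5$ becomes $\beta/(2\beta+1)$ when the standardized projections have $\beta$-smooth quantile functions, $\beta\geq1$, and obey a fourth moment bound on bands. In contrast, over the same log-concave laws, the Tukey region of order $\alpha>1-1/e$ has minimax Hausdorff risk of order $\min\{1,\sqrt{d/n}\}$, whatever $\tau$. Tukey half-spaces can thus be located at a dimension free rate, and their intersection cannot. Central symmetry removes this gap.
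\end{abstract}

\section{Introduction}

\subsection{Short presentation}

Let $X,X_1,\dots,X_n$ be independent with law $P$ on $\R^d$, and let $Y(u,\alpha)$ be the $\alpha$-th quantile of $\sca{X}{u}$. Ahidar-Coutrix and Berthet \cite{AB} assemble these numbers into quantile surfaces, which record the position of every Tukey half-space. They prove that in fixed dimension the empirical surfaces obey the limit theorems of univariate quantiles. The order of their Bahadur-Kiefer approximation is free of $d$, but its constant is not. We ask what accuracy remains possible when the constants too must be free of $d$.

We answer by computing the minimax risk in supremum norm, for levels in a compact subinterval of $[1/2,1)$. Suppose that $d\geq2$, that $P$ is log-concave, and that its covariance satisfies $\|\Sigma\|\leq 1$ and $\tr\Sigma\leq\tau$, with $1\leq\tau\leq\min(n,d)$. Up to factors depending only on the interval of levels, the risk is
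\begin{equation}\label{intro}
\min\left\{\frac{(d\tau)^{1/4}}{\sqrt n},\ \Big(\frac{\tau}{n}\Big)^{2/5}\right\}.
\end{equation}
We also obtain the exact orders for smoothness classes, for the empirical surfaces, and for Tukey regions.

The rest of Section 1 explains the questions and relates them to earlier work. Section 2 introduces the classes of laws and the estimators. The theorems are in Section 3 and their proofs in Section 4. An appendix contains two lemmas and the classical tools that we use.

\subsection{Basic principles}

The difficulty of a multivariate estimation problem is usually measured in one of two ways.

The first relies on the dimension. Half-spaces form a Vapnik-Chervonenkis class, so their probabilities are uniformly estimated at rate $\sqrt{d/n}$. Uniform control over half-spaces underlies the known results on directional quantiles and on their envelopes, the Tukey regions (\cite{AB}, \cite{BMZ}, \cite{Bru}, \cite{KM}). The dimension is really present in the second order term. For a large class of laws, the recent paper \cite{A26} shows that Kiefer's constant gets multiplied by $\sqrt d$.

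The second relies on the trace of the covariance. The mean is estimated at rate $\sqrt{\tr\Sigma/n}$ in any dimension. Similar dimension free root-$n$ bounds hold for Gaussian covariance operators \cite{KL} and for the max-sliced Wasserstein distance of order one \cite{Boe}, which is the error of directional quantiles integrated over the levels. Integrated errors, however, do not locate an individual surface.

\subsection{Motivation}

Three points made in \cite{AB} lead to our questions.

Firstly, quantile surfaces are meant for data that concentrate near a low dimensional structure. The simplest such situation is $\tau\ll d$, and one would like to know whether $\tau$ can then replace $d$. By \eqref{intro} it can, but the root-$n$ rate is lost. No finite amount of smoothness restores it.

Secondly, the surfaces are estimated by plugging in the empirical measure. On the line this is hard to improve, since smoothing the sample quantiles only brings a second order gain \cite{Falk}. We show that in high dimension the same smoothing changes the exponent of $n$, from $1/3$ to $2/5$ for log-concave laws.

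Thirdly, \cite{AB} argues that one should estimate the Tukey half-spaces instead of their intersection. In fixed dimension both have root-$n$ rates for regular laws, so rates cannot decide between them. We show that they do decide when $d$ is large. For log-concave laws with bounded $\tau$, a bounded number of observations locates all the half-spaces to a given precision. For their intersection, at an order $\alpha>1-1/e$, every method needs a number of observations proportional to $d$.

\subsection{A regression principle}

Here is the heuristic behind \eqref{intro}. For a smooth law, the gradient of $u\mapsto Y(u,\alpha)$ is $\E(X\mid\sca{X}{u}=Y(u,\alpha))$. When $X$ has many coordinates of small variance, $Y$ is almost linear in the corresponding coordinates of $u$. Knowing $Y$ uniformly then amounts to knowing this gradient, which is the value of a regression function at one point. A band of probability $b$ contains $nb$ observations and yields an error $\sqrt{\tau/(nb)}$. Log-concavity keeps the bias of a local average of quantiles below $b^2$, and balancing the two terms gives $(\tau/n)^{2/5}$.

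The nearest earlier results concern the empirical measure. Bartl and Mendelson \cite{BM} bound the uniform error of projected distribution functions by $\sqrt{\gamma_1/n}$ up to a logarithm, for standardized projections with subexponential tails and bounded densities. Here $\gamma_1$ is Talagrand's functional of the set of directions, which is at most of order $\sqrt{d\tau}$ for our ellipsoid. The first term of \eqref{intro} is thus a logarithm free counterpart of their bound, and our lower bounds use the geometry of their spherical cap example. Dirksen, Mendelson and Stollenwerk \cite{DMS} found that Gaussian hyperplane tessellations of accuracy $\eps$ may need $\eps^{-3}$ hyperplanes. This is the cube root phenomenon that limits the empirical surfaces. Our contribution is to go below this barrier and to find the limit for all estimators.

Several ideas in the proofs come from elsewhere. Gaussian perturbation of the direction, combined with the variational formula for entropy, is the PAC-Bayesian method (\cite{LS}, \cite{CG}). It was combined with chaining in \cite{AuB}. Minasyan and Zhivotovskiy \cite{MZ} applied it to smoothed medians in order to estimate a Gaussian mean, a case where symmetry removes the bias. Hiding a perturbation in a random direction of a Gaussian law follows \cite{DKS}. Fitting in a norm built on local integrals goes back to Nemirovski, see \cite{Nem}. In a different problem, Horowitz \cite{Hor} also passed from $n^{-1/3}$ to $n^{-2/5}$ by smoothing indicators.

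\section{From empirical to averaged quantile surfaces}

\subsection{Quantile surfaces and Tukey regions}

Throughout, $d\geq2$. For $u$ in the unit sphere $\Sd$ and $\alpha\in(0,1)$ set
\[
H(u,y)=\{x:\sca{x}{u}\leq y\},\quad F_u(y)=P(H(u,y)),\quad Y(u,\alpha)=\inf\{y:F_u(y)\geq\alpha\}.
\]
We write $Y_P$ when the law must be named. Replacing $P$ by the empirical measure $P_n$ defines $F_{n,u}$ and $Y_n$. The quantile surface of \cite{AB} seen from $O\in\R^d$ consists of the points
\[
Q(O,u,\alpha)=O+\big(Y(u,\alpha)-\sca{O}{u}\big)u,\qquad u\in\Sd .
\]
An estimator $\widehat Y$ of $Y$ misplaces this point by exactly $|\widehat Y(u,\alpha)-Y(u,\alpha)|$, for every observer $O$. We therefore fix $\Delta=[\alpha^-,\alpha^+]\subset[1/2,1)$, possibly a single point, and use the loss $\|\widehat Y-Y\|_{\Sd\times\Delta}$, the supremum norm on $\Sd\times\Delta$. We also need two larger intervals,
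\[
\Delta_j=[\alpha^--j\delta,\alpha^++j\delta]\subset[2\delta,1-2\delta],\qquad j=1,2,\qquad\delta=(1-\alpha^+)/4 .
\]
The Tukey region of order $\alpha$ is
\[
\cT_\alpha(P)=\bigcap_{u\in\Sd}H(u,Y(u,\alpha)).
\]
Its estimators are random nonempty compact sets, and the loss is the Hausdorff distance $d_H$. We work on a complete probability space, so that the suprema below are measurable.

\subsection{Classes of laws}

All laws have a finite and invertible covariance $\Sigma$, with operator norm $\|\Sigma\|$. Put $\sigma(u)^2=\sca{\Sigma u}{u}$ and $\xi_u=\sca{X-\E X}{u}/\sigma(u)$. Let $M\geq1$, $\beta\geq1$ and $\ell=\lceil\beta\rceil-1$.

\medskip
\noindent\textsc{Basic assumptions.}

\smallskip
\noindent\cond{0} For all $u,w\in\Sd$ and every interval $J$ of length $|J|$,
\[
\E\big[(1+\xi_w^4)\1_{\{\xi_u\in J\}}\big]\leq M|J| .
\]
\cond{\beta} For all $u\in\Sd$ the quantile function of $\xi_u$ is $M$-Lipschitz on $\Delta_2$, and it has there an $\ell$-th derivative which is H\"older with exponent $\beta-\ell$ and constant $M$.

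\medskip
Both assumptions are affine invariant. Condition \cond{1} is the standardized form of the lower bound on the density quantile function in $\mathbf{(A_1)}$ of \cite{AB}, and \cond{2} corresponds to the smoothness in $\alpha$ required in their $\mathbf{(A_4)}$. Condition \cond{0} bounds the projected densities and prevents the large observations from gathering in one thin band. No density on $\R^d$ is needed. For instance the uniform law on a sphere of $\R^d$, $d\geq3$, is allowed when $M$ is large enough.

\begin{definition}
Among the laws on $\R^d$ with $\|\Sigma\|\leq1$ and $\tr\Sigma\leq\tau$, let $\cP_\beta(d,\tau)$ be those satisfying \cond{0} and \cond{\beta}, let $\cL(d,\tau)$ be those having a log-concave density, and let $\cL^s(d,\tau)$ be the centrally symmetric members of $\cL(d,\tau)$.
\end{definition}

By Lemma \ref{logc}, every log-concave law satisfies \cond{0} and \cond{2} with a constant $M$ depending only on $\Delta$. The letters $c,C$ denote positive constants depending only on $\Delta,\beta,M$, and only on $\Delta$ in statements about log-concave laws.

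\subsection{Averaged quantile surfaces}

Fix a polynomial $K$ with $\int_{-1}^1K=1$ and $\int_{-1}^1t^jK(t)dt=0$ for $1\leq j\leq\ell$. For $\beta\leq2$ take $K=1/2$.

\begin{definition}
For $0\leq b\leq\delta$ the averaged quantile surfaces are given by
\[
Y_{n,b}(u,\alpha)=\int_{-1}^1Y_n(u,\alpha+bt)K(t)\,dt,\qquad u\in\Sd,\ \alpha\in\Delta .
\]
\end{definition}

In each direction this is the classical kernel quantile estimator, see \cite{Falk}, and $Y_{n,0}=Y_n$. It is computed by sorting the projected sample. Since the smoothing acts on levels, the estimator is affine equivariant and adjusts itself to the spread of each direction. Its random error is governed by the norm
\[
\|g\|_*=\sup_{I}\ \frac1{\sqrt{|I|}}\left|\int_Ig(\alpha)\,d\alpha\right|,
\]
where $I$ ranges over the nondegenerate subintervals of $\Delta_1$. Note that $\|g\|_*\leq\|g\|_{\Delta_1}$.

\section{Results}

\subsection{Uniform convergence of integrated surfaces}

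In the norm $\|\cdot\|_*$ the empirical surfaces converge as fast as the sample mean.

\begin{theorem}[Non asymptotic bounds]\label{upper}
Under \cond{0} and \cond{1}, for all $n\geq1$,
\begin{align}
\E\sup_{u\in\Sd}\|Y_n(u,\cdot)-Y(u,\cdot)\|_*&\leq C\sqrt{\frac{\tr\Sigma}{n}},\label{up1}\\
\E\|Y_n-Y\|_{\Sd\times\Delta_1}&\leq C\,\frac{(d\,\|\Sigma\|\tr\Sigma)^{1/4}}{\sqrt n}.\label{up2}
\end{align}
Moreover, for $0<t\leq n\delta^2/8$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{up3}
\sup_{u\in\Sd}\|Y_n(u,\cdot)-Y(u,\cdot)\|_*\leq C\rho_n(t),\qquad\rho_n(t)=\sqrt{\frac{\tr\Sigma+t\|\Sigma\|}{n}} .
\end{equation}
\end{theorem}

\subsection{The main result}

Define
\[
r_\beta=r_\beta(n,d,\tau)=\min\left\{\frac{(d\tau)^{1/4}}{\sqrt n},\ \Big(\frac\tau n\Big)^{\beta/(2\beta+1)}\right\}.
\]

\begin{theorem}[Minimax rate]\label{main}
Let $d\geq2$ and $1\leq\tau\leq\min(n,d)$. Then
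\begin{equation}\label{mainlc}
c\,r_2\leq\inf_{\widehat Y}\sup_{P\in\cL(d,\tau)}\E\|\widehat Y-Y_P\|_{\Sd\times\Delta}\leq C\,r_2 ,
\end{equation}
where the infimum is over all estimators. For $\beta\geq1$ and $M\geq M_0(\beta,\Delta)$,
\begin{equation}\label{mainsm}
c\,r_\beta\leq\inf_{\widehat Y}\sup_{P\in\cP_\beta(d,\tau)}\E\|\widehat Y-Y_P\|_{\Sd\times\Delta}\leq C\,r_\beta .
\end{equation}
The upper bounds are attained by $Y_{n,b}$, with $b=0$ if the first term of $r_\beta$ is the smaller one and $b=\delta(\tau/n)^{1/(2\beta+1)}$ otherwise. In \eqref{mainlc} one takes $\beta=2$.
\end{theorem}

Thus, when the dimension is unrestricted, about $\tau\eps^{-5/2}$ observations are necessary and sufficient to estimate the quantile surfaces of a log-concave law to a small precision $\eps$. The empirical surfaces need $\tau\eps^{-3}$.

\begin{theorem}[Risk of the empirical surfaces]\label{emp}
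Let $d\geq2$ and $1\leq\tau\leq\min(n,d)$. Every $P\in\cP_1(d,\tau)$ satisfies $\E\|Y_n-Y_P\|_{\Sd\times\Delta}\leq Cr_1$. Some Gaussian law $P\in\cL(d,\tau)$ satisfies $\E\|Y_n-Y_P\|_{\Sd\times\Delta}\geq cr_1$.
\end{theorem}

Hence, as $n/\tau\to\infty$, the empirical surfaces are rate optimal over log-concave laws if and only if $d=O(\tau^{3/5}n^{2/5})$.

\subsection{Estimation without tuning}

For log-concave laws the dimension free rate can be reached without knowing $\tau$. For each $u$, let $\check Y_n(u,\cdot)$ be the quantile function of a log-concave law on $\R$, Dirac masses included, whose $\|\cdot\|_*$ distance to $Y_n(u,\cdot)$ is at most twice the infimum of such distances.

\begin{corollary}\label{adapt}
Let $P$ be log-concave and $0<t\leq n\delta^2/8$. On an event of probability at least $1-2e^{-t}$, for all $u\in\Sd$ and $\alpha\in\Delta$,
\[
|\check Y_n(u,\alpha)-Y(u,\alpha)|\leq C\big(\sigma(u)^{1/5}\rho_n(t)^{4/5}+\rho_n(t)\big).
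\]
\end{corollary}

\subsection{Tukey regions}

For $\alpha>1-1/e$ the Tukey region of a log-concave law contains the mean, so it is nonempty in every dimension.

\begin{theorem}[Minimax rates for Tukey regions]\label{tukey}
Let $d\geq2$ and $1\leq\tau\leq\min(n,d)$. If $1-1/e<\alpha<1$ then
\begin{equation}\label{tuk1}
c\min\Big\{1,\sqrt{\frac dn}\Big\}\leq\inf_{\widehat\cT}\sup_{P\in\cL(d,\tau)}\E\,d_H(\widehat\cT,\cT_\alpha(P))\leq C\min\Big\{1,\sqrt{\frac dn}\Big\}.
\end{equation}
If $1/2<\alpha<1$ then
\begin{equation}\label{tuk2}
c\,r_2\leq\inf_{\widehat\cT}\sup_{P\in\cL^s(d,\tau)}\E\,d_H(\widehat\cT,\cT_\alpha(P))\leq C\,r_2 .
\end{equation}
The constants depend only on $\alpha$.
\end{theorem}

The upper bound in \eqref{tuk1} is of a known type, see \cite{Bru}. The new point is that a small trace does not help.

\begin{remark}
Under central symmetry and log-concavity, $Y(\cdot,\alpha)$ is the support function of $\cT_\alpha(P)$. This identity is stated without restriction in \cite[Remark 2.1]{AB}, but it can fail for asymmetric laws, see \cite{NSW}. In our proof of \eqref{tuk1} the region has a conical vertex, whose position is decided by exponentially many half-spaces at once.
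\end{remark}

\section{Proofs}

We write $N$ for a standard normal variable independent of everything else, $\varphi$ for its density and $\Phi$ for its distribution function. A number is called dyadic if it equals $2^{-j}$ for an integer $j\geq0$.

\subsection{Preliminary to the upper bounds}

All the upper bounds rest on the following estimate of the half-space empirical process.

\begin{proposition}\label{key}
Let $A\subset\{|x|\leq R\}$ and $\emptyset\neq U\subset\Sd$ be Borel sets. Assume that $\P(X\in A,\sca Xu\in J)\leq m|J|$ for all $u\in U$ and all intervals $J$. Put $D_u(y)=(P_n-P)(A\cap H(u,y))$. Then, with a universal constant $C$,
\begin{align}
\E\sup_{u\in U}\|D_u\|_\infty&\leq Cd^{1/4}\sqrt{mR/n},\label{key1}\\
\E\sup_{u\in U}\ \sup_{0<|J|\leq R}\frac1{\sqrt{|J|}}\left|\int_JD_u\right|&\leq CR\sqrt{m/n}.\label{key2}
\end{align}
\end{proposition}

\begin{proof}
Dividing the observations by $R$ changes $m$ into $mR$, so we may take $R=1$. Then $P(A)\leq2m$. The function $D_u$ vanishes on $(-\infty,-1)$ and equals $D_\infty=(P_n-P)(A)$ on $[1,\infty)$, and $\E|D_\infty|\leq\sqrt{2m/n}$. Both left-hand sides are at most $\E(P_n+P)(A)\leq4m$. This proves \eqref{key1} when $nm\leq\sqrt d$ and \eqref{key2} when $nm\leq1$.

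For $h>0$ define
\[
D^h_u(y)=\int D_u(y+ht)\varphi(t)\,dt=(P_n-P)\Big[\1_A\,\Phi\Big(\frac{y-\sca\cdot u}h\Big)\Big].
\]
In this proof $\|\cdot\|$ is the supremum over $u\in U$ and $|y|\leq3$.

\smallskip\noindent\textbf{Step I} \textit{(One scale).} Let $0<h\leq1$ and $e_h=d\log(1+1/(dh^2))$, so that $e_h\geq\log2$. We show that
\begin{equation}\label{scale}
\E\|D^h-D^{2h}\|\leq C\Big(\sqrt{\frac{mhe_h}n}+\frac{e_h}n\Big).
\end{equation}
For $x\in A$ put $s_x^2=h^2(1+|x|^2)/4\leq h^2/2$. For $(v,t)\in\R^d\times\R$ let $f_{v,t}$ vanish outside $A$ and be given on $A$ by
\[
f_{v,t}(x)=\Phi\Big(\frac{t-\sca xv}{\sqrt{h^2-s_x^2}}\Big)-\Phi\Big(\frac{t-\sca xv}{\sqrt{4h^2-s_x^2}}\Big).
\]
Let $\nu_{u,y}$ be the Gaussian law on $\R^{d+1}$ with mean $(u,y)$ and covariance $(h^2/4)I$. Under it, $t-\sca xv$ is normal with mean $r=y-\sca xu$ and variance $s_x^2$. Since $\E\Phi((r+sN)/a)=\Phi(r/\sqrt{a^2+s^2})$, we have the exact representation
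\[
D^h_u(y)-D^{2h}_u(y)=\int(P_n-P)f_{v,t}\ d\nu_{u,y}(v,t).
\]
The two arguments of $\Phi$ in $f_{v,t}$ have the same sign, hence $|f_{v,t}(x)|\leq\exp(-(t-\sca xv)^2/(8h^2))$. For $x\in A$ this gives
\[
\int f_{v,t}(x)^2d\nu_{u,y}\leq\E\exp\Big(-\frac{(r+s_xN)^2}{4h^2}\Big)\leq\exp\Big(-\frac{r^2}{5h^2}\Big).
\]
Integrating in $x$ we get $\int Pf_{v,t}^2\,d\nu_{u,y}\leq\sqrt{5\pi}\,mh\leq4mh$.

Let $\nu$ be the centered Gaussian law on $\R^{d+1}$ with covariance $(h^2/4+10/(d+1))I$. As $|(u,y)|^2\leq10$,
\[
\KL(\nu_{u,y},\nu)\leq\frac{d+1}2\log\Big(1+\frac{40}{(d+1)h^2}\Big)\leq40e_h .
\]
For $|\lambda|\leq1$ set
\[
L_\lambda=\int\exp\big(\lambda n(P_n-P)f_{v,t}-\lambda^2nPf_{v,t}^2\big)\,d\nu(v,t).
\]
We have $\E L_\lambda\leq1$, because $e^z\leq1+z+z^2$ for $|z|\leq1$. For $0<\lambda\leq1$ the variational inequality \textbf{(T1)} gives
\[
\lambda n\|D^h-D^{2h}\|\leq4\lambda^2nmh+40e_h+\log(L_\lambda+L_{-\lambda}).
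\]
The last term has expectation at most $\log2$. The choice $\lambda=\min\{1,\sqrt{e_h/(nmh)}\}$ proves \eqref{scale}.

We may repeat the argument for $h=1$, keeping only the second term of $f_{v,t}$ and using $Pf^2_{v,t}\leq P(A)\leq2m$. This bounds $\E\|D^2\|$ by $C(\sqrt{m/n}+1/n)$.

\smallskip\noindent\textbf{Step II} \textit{(Summing the scales).} We have $e_h\leq h^{-2}$, $e_h\leq\sqrt d/h$ and $e_h\leq4d^{3/4}h^{-1/2}$. In particular $\sqrt{he_h}\leq2\min\{h^{-1/2},d^{3/8}h^{1/4}\}$, whose sum over all dyadic $h$ is at most $Cd^{1/4}$. Summing \eqref{scale} over the dyadic scales between $h$ and $1$ yields, for dyadic $h$,
\begin{align}
\E\|D^h\|&\leq C\Big(\sqrt{\frac m{nh}}+\frac1{nh^2}\Big),\label{sum1}\\
\E\|D^h\|&\leq C\Big(d^{1/4}\sqrt{\frac mn}+\frac{\sqrt d}{nh}\Big).\label{sum2}
\end{align}

\smallskip\noindent\textbf{Step III} \textit{(Removing the smoothing).} For $y'\geq y$ we have $D_u(y')\geq D_u(y)-m(y'-y)$. Therefore
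\begin{align*}
D_u^h(y+2h)&\geq\Phi(2)D_u(y)-3mh-\Phi(-2)\|D_u\|_\infty,\\
D_u^h(y-2h)&\leq\Phi(2)D_u(y)+3mh+\Phi(-2)\|D_u\|_\infty .
\end{align*}
Taking suprema over $|y|\leq1$ we obtain, for $h\leq1$,
\begin{equation}\label{unsmooth}
\sup_{u\in U}\|D_u\|_\infty\leq2\|D^h\|+6mh .
\end{equation}
If $nm>\sqrt d$, choose a dyadic $h$ within a factor $2$ of $d^{1/4}/\sqrt{nm}$. Then \eqref{sum2} and \eqref{unsmooth} give \eqref{key1}.

\smallskip\noindent\textbf{Step IV} \textit{(Local integrals).} Let $nm>1$ and let $h_1$ be dyadic and within a factor $2$ of $(nm)^{-1/3}$. Every dyadic $h$ satisfies $\sqrt h\,\E\|D^h\|\leq C\sqrt{m/n}$. For $h\geq h_1$ this follows from \eqref{sum1}. For $h<h_1$ it follows from $\|D^h\|\leq\sup_u\|D_u\|_\infty$ and from \eqref{unsmooth} at $h_1$.

Replacing one observation changes $\|D^h\|$ by at most $1/n$, and only if the old or the new point lies in $A$. By \textbf{(T2)}, $\Var\|D^h\|\leq2m/n$. Hence the supremum $W$ of $\sqrt h\|D^h\|$ over dyadic $h$ satisfies
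\[
\E W\leq\sup_h\sqrt h\,\E\|D^h\|+\sum_h\sqrt{h\Var\|D^h\|}\leq C\sqrt{m/n}.
\]
Fix $u$, and let $S<\infty$ be the supremum over $J$ in \eqref{key2}. A primitive $G$ of $D_u$ satisfies $|G(y+t)-G(y)|\leq S(\sqrt{|t|}+|t|)$ for all $y,t$. For $h\leq1$ it is thus within $2S\sqrt h$ of its Gaussian smoothing at scale $h$, which is a primitive of $D_u^h$. Let $J\subset[-3,3]$ with $0<|J|\leq1$, and take a dyadic $h$ with $|J|/128<h\leq|J|/64$. Then
\[
\left|\int_JD_u\right|\leq\frac{|J|W}{\sqrt h}+4S\sqrt h\leq\sqrt{|J|}\,\big(12W+S/2\big).
\]
On any other interval of length at most $1$ we have $|D_u|\leq|D_\infty|$. So $S\leq24W+|D_\infty|$, which proves \eqref{key2}.
\end{proof}

\subsection{Proof of \textsc{Theorem} \ref{upper}}

By translation and scaling we assume $\E X=0$ and $\|\Sigma\|=1$. In this proof $\tau=\tr\Sigma\in[1,d]$ and $D_u=F_{n,u}-F_u$. Define
\begin{gather*}
W_n=\sup_{u\in\Sd}\ \sup_{0<|J|\leq\sigma(u)}\sqrt{\frac{\sigma(u)}{|J|}}\left|\int_JD_u\right|,\qquad W_n'=\sup_{u\in\Sd}\sigma(u)\|D_u\|_\infty,\\
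W_n''=\sup_{u\in\Sd}\big|(P_n-P)|\sca\cdot u|\big| .
\end{gather*}

\paragraph{Step I} We show that
\begin{equation}\label{W}
\E W_n+\E W_n''\leq C\sqrt{\tau/n},\qquad\E W_n'\leq C(d\tau)^{1/4}/\sqrt n .
\end{equation}
The bound on $W_n''$ is \textbf{(T3)}. Let $(w_i)$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$. Then $|X|^4=(\sum\lambda_i\xi_{w_i}^2)^2\leq\tau\sum\lambda_i\xi_{w_i}^4$, so \cond{0} gives
\[
\E\big[|X|^4\1_{\{\xi_u\in J\}}\big]\leq M\tau^2|J| .
\]
Put $A_0=\{|x|\leq\sqrt\tau\}$ and $A_l=\{2^{l-1}\sqrt\tau<|x|\leq2^l\sqrt\tau\}$ for $l\geq1$. Put $U_j=\{u\in\Sd:2^{-j-1}<\sigma(u)\leq2^{-j}\}$ for $j\geq0$. By Markov's inequality, Proposition \ref{key} applies to $A_l$ and to each nonempty $U_j$ with
\[
R=2^l\sqrt\tau\geq1,\qquad m=32M\,2^j16^{-l}.
\]
Let $W_{n,j}$ and $W'_{n,j}$ be the suprema $W_n$ and $W_n'$ restricted to $U_j$. Summing over $l$ gives
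\[
\E W_{n,j}\leq C\sqrt{\tau/n},\qquad\E W'_{n,j}\leq C2^{-j/2}(d\tau)^{1/4}/\sqrt n .
\]
The second bound is summable in $j$. For the first, one observation changes $W_{n,j}$ by at most $2^{-j}/n$, so $\Var W_{n,j}\leq4^{-j}/n$. Hence $\E W_n\leq\sup_j\E W_{n,j}+2/\sqrt n$, and \eqref{W} follows.

\paragraph{Step II} Fix $u$. Write $\sigma=\sigma(u)$ and $\eps=\|D_u\|_\infty$, and drop $u$ from $Y$ and $Y_n$. Choose $y$ with $|D_u(y)|\geq\eps/2$. The function $F_{n,u}$ is nondecreasing and $F_u$ is $(M/\sigma)$-Lipschitz. So on an interval of length $\eps\sigma/(4M)$ with endpoint $y$, the function $D_u$ keeps its sign and $|D_u|\geq\eps/4$. It follows that
\begin{equation}\label{eps}
\sigma\eps^{3/2}\leq8\sqrt M\,W_n .
\end{equation}

\textit{First case: $\eps\geq\delta$.} Then $\sigma\leq C\min(W_n,W'_n)$. On $\Delta_1$, Markov's inequality gives $|Y|\leq\sigma/\delta$ and $|Y_n|\leq(\sigma+W_n'')/\delta$. Hence
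\[
\|Y_n-Y\|_*\leq\|Y_n-Y\|_{\Delta_1}\leq C\big(\min(W_n,W_n')+W_n''\big).
\]

\textit{Second case: $\eps<\delta$.} For $\alpha\in\Delta_1$ we have $Y(\alpha-\eps)\leq Y_n(\alpha)\leq Y(\alpha+\eps)$. By \cond{1},
\begin{equation}\label{inv}
\|Y_n-Y\|_{\Delta_1}\leq M\sigma\eps\leq MW_n' .
\end{equation}
Let $I=[\alpha_1,\alpha_2]\subset\Delta_1$. If $|I|\leq\eps$ then $|\int_I(Y_n-Y)|\leq M\sigma\eps^{3/2}\sqrt{|I|}$. Suppose that $|I|>\eps$, and let $\Gamma(t)$ be the point of $I$ nearest to $t$. By Fubini's theorem,
\[
\int_I(Y_n-Y)=\int_\R\big(\Gamma(F_u(y))-\Gamma(F_{n,u}(y))\big)\,dy .
\]
The integrand equals $-D_u(y)\1_{\{F_u(y)\in I\}}$ unless $F_u(y)$ is within $\eps$ of $\alpha_1$ or $\alpha_2$. By \cond{1} these exceptional $y$ have Lebesgue measure at most $4M\sigma\eps$, and both expressions are bounded by $\eps$. The interval $[Y(\alpha_1),Y(\alpha_2)]$ splits into $\lceil M\rceil$ pieces of length at most $\sigma|I|$. Therefore
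\[
\left|\int_I(Y_n-Y)\right|\leq\left|\int_{Y(\alpha_1)}^{Y(\alpha_2)}D_u\right|+8M\sigma\eps^2\leq\big(\lceil M\rceil W_n+8M\sigma\eps^{3/2}\big)\sqrt{|I|}.
\]
By \eqref{eps} we conclude that $\|Y_n-Y\|_*\leq CW_n$ in the second case.

Since $\sqrt\tau\leq(d\tau)^{1/4}$, the two cases and \eqref{W} prove \eqref{up1} and \eqref{up2}.

\paragraph{Step III} By \textbf{(T2)}, $W_n\leq C\rho_n(t)$ with probability at least $1-e^{-t}$. On this event \eqref{up3} holds for the directions of the second case, and those of the first case have $\sigma(u)\leq C_1\rho_n(t)$ for a constant $C_1\geq4$. Put $s=4C_1\rho_n(t)/\delta$ and $\phi_u=\min(1,|\sca\cdot u|/s)$. These directions satisfy $P\phi_u\leq\delta/4$. By \textbf{(T2)} and \textbf{(T3)}, with probability at least $1-e^{-t}$,
\[
\sup_{u\in\Sd}(P_n-P)\phi_u\leq\frac4s\sqrt{\frac\tau n}+\sqrt{\frac t{2n}}\leq\frac\delta2 .
\]
On both events, the directions of the first case have $P_n(|\sca\cdot u|\geq s)<\delta$. Thus $|Y_n(u,\cdot)|\leq s$ on $\Delta_1$, and also $|Y(u,\cdot)|\leq\sigma(u)/\delta\leq s$. This proves \eqref{up3}. \qed

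\subsection{Preliminary to the lower bounds}\label{constr}

One construction gives all the lower bounds. Fix a nonzero odd $C^\infty$ function $\psi$ supported in $[-1,1]$, and put $g=\psi'/\varphi$. Scale $\psi$ so that $|\psi|\leq1$ and $|g|\leq1$. The function $g$ is even and
\begin{equation}\label{gpsi}
\E\big[g(N)\1_{\{N\leq t\}}\big]=\psi(t),\qquad\E g(N)=0 .
\end{equation}
Let $Z$ be a real variable with finite variance and bounded density $f$. Let $\mu_0$ be the product of its law and the standard Gaussian law on $\R^{d-1}$. Given $1\leq k\leq d-1$, let $\Theta$ be the set of vectors of $\R^{d-1}$ whose first $k$ coordinates are $\pm k^{-1/2}$ and whose other coordinates vanish. Given a measurable $\chi:\R\to[-1/2,1/2]$, define probability measures $\mu_\theta$ by
\[
\frac{d\mu_\theta}{d\mu_0}(z,x)=1+\chi(z)\,g(\sca x\theta),\qquad\theta\in\Theta .
\]

Finally let $0<a\leq1$ satisfy $ka^2\leq\tau$, and put $c_0=(2\Var Z+4)^{-1/2}$. Let $P_0$ and $P_\theta$ be the images of $\mu_0$ and $\mu_\theta$ under the diagonal map which multiplies $z$ by $c_0$, the first $k$ coordinates of $x$ by $c_0a$, and the others by $c_0/\sqrt d$. Likelihood ratios are at most $3/2$, so variances under $P_\theta$ are at most $3/2$ times those under $P_0$. As $\tau\geq1$, all these laws satisfy $\|\Sigma\|\leq1$ and $\tr\Sigma\leq\tau$. Lemma \ref{mix} shows that they are hard to distinguish when
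\begin{equation}\label{info}
n\int\chi^2f\leq k/4 .
\end{equation}

We now compute the effect on quantiles. Let $h>0$ and let $q$ be the $\alpha$-th quantile of $Z+hN$. Suppose that, for some $\eta>0$,
\begin{equation}\label{chi}
\chi(z)=\eta\,\psi\Big(\frac{q-z}h\Big)\quad\text{for }|z-q|\leq h .
\end{equation}
By \eqref{gpsi} and the evenness of $g$, for both signs,
\[
\mu_\theta\big(z\pm h\sca x\theta\leq q\big)=\alpha+\eta\int\psi\Big(\frac{q-z}h\Big)^2f(z)\,dz .
\]
Under $\mu_\theta$ the variables $z\pm h\sca x\theta$ have densities bounded by $\frac32\|f\|_\infty$. Their $\alpha$-th quantiles, which equal $q$ under $\mu_0$, are therefore at most $q-\omega$ under $\mu_\theta$, where
\begin{equation}\label{shift}
\omega=\frac{\eta h}{2\|f\|_\infty}\Big(\inf_{|z-q|\leq h}f(z)\Big)\int\psi^2 .
\end{equation}

\subsection{Proof of the main theorem}

\paragraph{Step I}\textit{(Upper bounds).} Let $P\in\cP_\beta(d,\tau)$ and $0<b\leq\delta$. For $\alpha\in\Delta$ and $|t|\leq1$,
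\[
\left|\int_{-1}^t(Y_n-Y)(u,\alpha+bs)\,ds\right|\leq\sqrt{2/b}\ \|Y_n(u,\cdot)-Y(u,\cdot)\|_* .
\]
Integrate by parts against $K$, and apply Taylor's formula to $Y(u,\cdot)$. This gives
\[
|Y_{n,b}(u,\alpha)-Y(u,\alpha)|\leq C\big(b^{-1/2}\|Y_n(u,\cdot)-Y(u,\cdot)\|_*+\sigma(u)b^\beta\big).
\]
By \eqref{up1} the risk at $b=\delta(\tau/n)^{1/(2\beta+1)}$ is at most $C(\tau/n)^{\beta/(2\beta+1)}$. By \eqref{up2} the risk at $b=0$ is at most $C(d\tau)^{1/4}/\sqrt n$. This proves the upper bound in \eqref{mainsm}, and also in \eqref{mainlc} by Lemma \ref{logc}.

\paragraph{Step II}\textit{(Parameters of the lower bounds).} Take $\alpha=\alpha^+$. Let $h_0\in(0,1]$ and then $\kappa>0$ be constants to be fixed below. In Section \ref{constr} choose
\begin{gather*}
a=h=h_0\max\Big\{\Big(\frac\tau n\Big)^{1/(2\beta+1)},\Big(\frac\tau d\Big)^{1/2}\Big\},\\
k=\min\Big\{d-1,\Big\lfloor\frac\tau{h^2}\Big\rfloor\Big\},\qquad\eta=\kappa\sqrt{\frac\tau{nh^3}} .
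\end{gather*}
Then $h\leq h_0$, $k\geq1$, $ka^2\leq\tau$, and
\begin{equation}\label{param}
k\geq\frac{h_0^2\tau}{2h^2},\qquad\eta\leq\kappa h_0^{-\beta-1/2}h^{\beta-1},\qquad\eta h\geq\kappa r_\beta .
\end{equation}

In Steps III and IV, $\Var Z$ and $\|f\|_\infty$ will be at most $C$, and $f$ will be at least $c$ on $[q-h,q+h]$. The function $\chi$ will satisfy \eqref{chi}, be bounded by $\eta$, and vanish outside a set of length $4h$. Then $n\int\chi^2f\leq C\kappa^2\tau/h^2$. So \eqref{info} and $|\chi|\leq1/2$ hold once $\kappa$ is small.

Let $u_\theta=(1,\theta)/\sqrt2$. The projection of the image of $(z,x)$ on $u_\theta$ is $c_0(z+h\sca x\theta)/\sqrt2$. By \eqref{shift} and \eqref{param},
\begin{equation}\label{sep}
Y_{P_\theta}(u_\theta,\alpha)\leq Y_{P_0}(u_\theta,\alpha)-c\,r_\beta,\qquad\theta\in\Theta .
\end{equation}
Lemma \ref{mix} then gives the lower bounds. It remains to choose $f$ and $\chi$ so that the laws belong to the required classes. By affine invariance we may check this on $\mu_0$ and $\mu_\theta$.

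\paragraph{Step III}\textit{(Smooth laws).} Take $h_0=1$, $f=\varphi$ and $\chi(z)=\eta\psi((q-z)/h)$ for all $z$. Here $q=\sqrt{1+h^2}\,\Phi^{-1}(\alpha)$ is bounded, and $\mu_0$ is standard Gaussian. Likelihood ratios lie in $[1/2,3/2]$. So under $\mu_\theta$ the projections on unit vectors have bounded means and variances in $[1/2,3/2]$, and \cond{0} is inherited from $\mu_0$ with a universal constant.

A projection of $\mu_\theta$ on a unit vector has the law of a projection, on a unit vector of $\R^3$, of the density
\[
\varphi(z)\varphi(s)\varphi(t)+\chi(z)\varphi(z)\psi'(s)\varphi(t).
\]
The partial derivatives of order $j$ of the second term are bounded by $C_j\eta h^{-j}e^{-|(z,s,t)|}$. Integrating over planes, we see that every projected density has the form $\varphi+p$ with
\[
\varphi+p\geq\varphi/2,\qquad\|p^{(j)}\|_\infty\leq C_j\,h^{\beta-1-j},\quad j\geq0,
\]
by \eqref{param}. If $\beta=1$, the first inequality already gives \cond{1}. If $\beta>1$, the derivatives of $p$ up to order $\ell-1$ are bounded and
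\[
|p^{(\ell-1)}(y+t)-p^{(\ell-1)}(y)|\leq C\min\{h^{\beta-\ell},|t|h^{\beta-\ell-1}\}\leq C|t|^{\beta-\ell}.
\]
The projected distribution functions are thus bounded in the H\"older norm of order $\beta$, and their derivatives are bounded below on the range of the quantiles of $\Delta_2$. Their inverses are then bounded in the same norm on $\Delta_2$. So \cond{\beta} holds for $M\geq M_0(\beta,\Delta)$, and \eqref{mainsm} is proved.

\paragraph{Step IV}\textit{(Log-concave laws).} Now $\beta=2$, and $\chi''$ may be of order $1/h$. A Gaussian $f$ cannot absorb this, so we place a rounded corner of $-\log f$ at the quantile. Put $y_0=\alpha-1/2$ and
\[
V_0(z)=\frac{(|z|-y_0)_+}{1-\alpha},\qquad V(z)=\frac1{4h}\int_{z-2h}^{z+2h}V_0(t)\,dt,\qquad f=\frac{e^{-V}}{\int e^{-V}} .
\]
The function $e^{-V_0}$ is a probability density whose $\alpha$-th quantile is $y_0$. If $\alpha>1/2$ we require $h_0<y_0/2$. Let $B$ be the set of $z$ at distance less than $2h$ from $\{-y_0,y_0\}$. The function $V$ is even and convex, and equals $V_0$ outside $B$. On each component of $B$ it is quadratic, with $V''\geq1/(4h)$ and $|V-V_0|\leq Ch$.

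It follows that $\int|f-e^{-V_0}|\leq Ch^2$. Since $f$ is $C$-Lipschitz, adding $hN$ to $Z$ changes its distribution function by at most $Ch^2$. Hence $|q-y_0|\leq Ch^2<h$ when $h_0$ is small enough. The bounds on $f$ and $\Var Z$ announced in Step II hold, because $f/e^{-V_0}$ lies between two constants. Define
\[
\chi(z)=\eta\,\psi\Big(\frac{q-z}h\Big)\ \text{ if }\alpha=\tfrac12,\qquad\chi(z)=\eta\,\psi\Big(\frac{q-|z|}h\Big)\ \text{ if }\alpha>\tfrac12 .
\]
In both cases \eqref{chi} holds and $\chi$ is smooth with compact support in $B$.

Up to a constant, minus the logarithm of the density of $\mu_\theta$ is
\[
V(z)+\tfrac12|x|^2-\log\big(1+\chi(z)g(\sca x\theta)\big).
\]
This function is locally convex where $z$ is outside the support of $\chi$. Where $z\in B$, its second derivative along a vector $(\dot z,\dot x)$ is at least
\[
\frac{\dot z^2}{4h}+|\dot x|^2-C\eta\Big(\frac{\dot z^2}{h^2}+|\dot x|^2\Big).
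\]
By \eqref{param}, $\eta\leq\kappa h_0^{-5/2}h$, so this is nonnegative for small $\kappa$. All the laws are therefore log-concave, and \eqref{mainlc} is proved. We note for later use that they are centrally symmetric when $\alpha>1/2$, since $f$, $\chi$ and $g$ are then even. \qed

\subsection{Proofs of \textsc{Theorem} \ref{emp} and \textsc{Corollary} \ref{adapt}}

\paragraph{Proof of Theorem \ref{emp}.} Let $P\in\cP_1(d,\tau)$, $\alpha\in\Delta$ and $0<b\leq\delta$. By monotonicity, $Y_n(u,\alpha)$ lies between the averages of $Y_n(u,\cdot)$ over $[\alpha-b,\alpha]$ and over $[\alpha,\alpha+b]$. Hence
\[
|Y_n(u,\alpha)-Y(u,\alpha)|\leq b^{-1/2}\|Y_n(u,\cdot)-Y(u,\cdot)\|_*+Mb .
\]
Taking $b=\delta(\tau/n)^{1/3}$, the upper bound follows from \eqref{up1} and \eqref{up2}.

For the lower bound use Steps II and III above with $\beta=1$, so that $P_0$ is Gaussian. With the constant of \eqref{sep}, let $E=\{\|Y_n-Y_{P_0}\|_{\Sd\times\Delta}\geq cr_1\}$. This event contains $\{Y_n(u_\theta,\alpha)\leq Y_{P_\theta}(u_\theta,\alpha)\}$. Under $P_\theta^{\otimes n}$ the latter means that a binomial variable with parameters $(n,\alpha)$ is at least $n\alpha$. Its probability is positive and tends to $1/2$, so it is bounded below uniformly in $n$. By \eqref{contig}, $P_0^{\otimes n}(E)\geq c$. \qed

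\paragraph{Proof of Corollary \ref{adapt}.} Work on the event \eqref{up3}, fix $u$, and write $\rho=\rho_n(t)$ and $\sigma=\sigma(u)$. Since $Y(u,\cdot)$ competes in the definition of $\check Y_n$, the difference $G=\check Y_n(u,\cdot)-Y(u,\cdot)$ satisfies $\|G\|_*\leq C\rho$.

Let $\check\sigma$ be the standard deviation of the fitted law. Consider the integral over the right half of $\Delta_1$ minus the integral over its left half. By Lemma \ref{logc} it is at least $c\check\sigma$ for $\check Y_n(u,\cdot)$ and at most $C\sigma$ for $Y(u,\cdot)$. Thus $\check\sigma\leq C(\sigma+\rho)$, and by the same lemma $G'$ is $C(\sigma+\rho)$-Lipschitz on $\Delta_1$. Comparing $G(\alpha)$ with the average of $G$ over $[\alpha-b,\alpha+b]$ gives
\[
|G(\alpha)|\leq C\big(\rho\,b^{-1/2}+(\sigma+\rho)b^2\big).
\]
The choice $b=\delta(\rho/(\sigma+\rho))^{2/5}$ bounds this by $C(\sigma+\rho)^{1/5}\rho^{4/5}$. \qed

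\subsection{Proof of \textsc{Theorem} \ref{tukey}}

We take $\Delta=\{\alpha\}$.

\paragraph{Step I}\textit{(Lower bound in \eqref{tuk1}).} Let $Z$ be the logarithm of a gamma variable with shape $s$, so that $f(z)$ is proportional to $\exp(sz-e^z)$. The mode is $\log s$, and
\[
\P(Z\leq\log s)\geq e^{-s}s^s\Big/\int_0^\infty t^se^{-t}dt\longrightarrow1\quad\text{as }s\to0 .
\]
Fix $s$, depending on $\alpha$, such that the $\alpha$-th quantile of $Z$ is below the mode.

For $h\geq0$ let $q(h)$ be the $\alpha$-th quantile of $Z+hN$. This function is continuous, and it tends to infinity with $h$ because $\alpha>1/2$. As $f'(q(0))>0$, for small $h>0$ we have
\[
\P(Z+hN\leq q(0))=\alpha+\tfrac12h^2f'(q(0))+o(h^2)>\alpha .
\]
So $q(\cdot)$ attains its minimum $q$ at some $h>0$, and both numbers depend only on $\alpha$. With these $f,h,q$, apply Section \ref{constr} with
\[
k=d-1,\quad a=d^{-1/2},\quad\eta=\kappa\min\{1,\sqrt{d/n}\},\quad\chi(z)=\eta\,\psi\Big(\frac{q-z}h\Big).
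\]
For small $\kappa$, \eqref{info} holds. Moreover $(-\log f)''(z)=e^z$ is bounded below on the support of $\chi$, so all the $\mu_\theta$ are log-concave when $\kappa$ is small.

We claim that $(q,0)\in\cT_\alpha(\mu_0)$. Let $u=(u_1,u')\in\Sd$. If $u_1>0$ then $Y_{\mu_0}(u,\alpha)=u_1q(|u'|/u_1)\geq u_1q$. By \textbf{(T4)}, the $\alpha$-th quantile of a log-concave variable is at least its mean. Hence $q\geq\E Z$, and for $u_1\leq0$ we get $Y_{\mu_0}(u,\alpha)\geq u_1\E Z\geq u_1q$. This proves the claim.

On the other hand, by \eqref{shift}, every $(z,x)\in\cT_\alpha(\mu_\theta)$ satisfies $z\pm h\sca x\theta\leq q-c\eta$ for both signs. Adding the two inequalities gives $z\leq q-c\eta$. Tukey regions are affine equivariant, and the map of Section \ref{constr} multiplies $z$ by the constant $c_0$. So $d_H(\cT_\alpha(P_\theta),\cT_\alpha(P_0))\geq c\eta$ for every $\theta$, and Lemma \ref{mix} concludes.

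\paragraph{Step II}\textit{(Upper bound in \eqref{tuk1}).} Let $\widehat\cT$ be the convex hull of $\cT_\alpha(P_n)$ and the sample mean $\overline X_n$. We may assume $\E X=0$. By \textbf{(T4)}, \cond{0} and Markov's inequality,
\[
c\,\sigma(u)\leq Y(u,\alpha)\leq C\sigma(u)\leq C .
\]
Let $\eps=\sup_u\|F_{n,u}-F_u\|_\infty$. If $\eps$ is below a small constant $\eps_0$, the first inequality of \eqref{inv} gives $|Y_n(u,\alpha)-Y(u,\alpha)|\leq C\eps Y(u,\alpha)$ for all $u$. Therefore
\[
(1-C\eps)\cT_\alpha(P)\subset\cT_\alpha(P_n)\subset(1+C\eps)\cT_\alpha(P).
\]
If $\eps\geq\eps_0$ we only use that $\widehat\cT$ and $\cT_\alpha(P)$ lie in the centered ball of radius $C+\|Y_n-Y\|_{\Sd\times\Delta}+|\overline X_n|$. In both cases
\[
d_H(\widehat\cT,\cT_\alpha(P))\leq C\big(\eps+\|Y_n-Y\|_{\Sd\times\Delta}+|\overline X_n|\big).
\]
The three terms have expectation at most $C\min\{1,\sqrt{d/n}\}$, by \textbf{(T3)}, by Theorem \ref{emp}, and because $\E|\overline X_n|\leq\sqrt{\tau/n}$.

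\paragraph{Step III}\textit{(Symmetric laws).} By \textbf{(T5)}, for $P\in\cL^s(d,\tau)$ the support function of $\cT_\alpha(P)$ is $Y_P(\cdot,\alpha)$. The Hausdorff distance between compact convex sets is the uniform distance between their support functions on $\Sd$. The lower bound in \eqref{tuk2} thus follows from \eqref{sep} and Lemma \ref{mix}, applied to the symmetric laws in Step IV of the proof of Theorem \ref{main}.

For the upper bound, let $Y_{n,b}$ be the estimator of Theorem \ref{main} and enumerate the polytopes with rational vertices. Let $\widehat\cT$ be the first one whose support function is at a uniform distance from $Y_{n,b}(\cdot,\alpha)$ within $1/n$ of the infimum. These polytopes are dense among compact convex sets, so
\[
d_H(\widehat\cT,\cT_\alpha(P))\leq2\|Y_{n,b}-Y\|_{\Sd\times\Delta}+1/n .
\]
The expectation is at most $Cr_2$. \qed

\section{Appendix}

\subsection{Technical lemmas}

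\begin{lemma}\label{logc}
The quantile function of a log-concave law on $\R$ with variance $1$ has on $\Delta_2$ a derivative which lies in $[c,C]$ and is $C$-Lipschitz. Every log-concave law on $\R^d$ satisfies \cond{0} and \cond{2} with $M$ depending only on $\Delta$.
\end{lemma}

\begin{proof}
Let $f$ be the density and $F$ the distribution function of the law on $\R$. The function $G=f\circ F^{-1}$ is concave on $(0,1)$, because its derivative $(\log f)'\circ F^{-1}$ is nonincreasing. Its supremum $\|f\|_\infty$ is at most a universal constant by \textbf{(T4)}, and at least $1/\sqrt{12}$ because the variance is $1$. Concavity and positivity give
\[
G(\alpha)\geq\min(\alpha,1-\alpha)\|f\|_\infty,\qquad|G'(\alpha)|\leq\frac{\|f\|_\infty}{\min(\alpha,1-\alpha)} .
\]
Since $(F^{-1})'=1/G$, the first assertion follows, and with it \cond{2}.

For \cond{0}, write $\xi_w=r\xi_u+\sqrt{1-r^2}\,\zeta$, where $(\xi_u,\zeta)$ is a centered log-concave pair with identity covariance. By \textbf{(T4)} its density at $(s,t)$ is at most $Ce^{-c(|s|+|t|)}$. Hence
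\[
\E\big[(1+\xi_w^4)\1_{\{\xi_u\in J\}}\big]\leq C\int_J\int_\R\big(1+(s^2+t^2)^2\big)e^{-c(|s|+|t|)}\,dt\,ds\leq C|J|.\qedhere
\]
\end{proof}

\begin{lemma}\label{mix}
In the setting of Section \ref{constr}, assume \eqref{info}. Then every event $E$ satisfies
\begin{equation}\label{contig}
\Big(\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta^{\otimes n}(E)\Big)^2\leq\sqrt2\,P_0^{\otimes n}(E).
\end{equation}
Let $S$ be a functional with values in a metric space such that $S(P_\theta)$ is at distance at least $\gamma$ from $S(P_0)$ for all $\theta$. Then every estimator of $S$ has expected error at least $\gamma/16$ under $P_0$ or under some $P_\theta$.
\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be independent and uniform on $\Theta$, and put $r=\sca\theta{\theta'}$. The Hermite expansion of $g$ contains only even degrees, starting from $2$, and $\E g(N)^2\leq1$. So $0\leq\E g(N)g(N')\leq r^2$ for a standard normal pair $(N,N')$ with correlation $r$. The likelihood ratio of the mixture with respect to $P_0^{\otimes n}$ thus has second moment at most
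\[
\E\Big(1+r^2\int\chi^2f\Big)^n\leq\E e^{kr^2/4}=\E e^{Nr\sqrt{k/2}}\leq\E e^{N^2/4}=\sqrt2 .
\]
The last inequality holds because $kr$ is a sum of $k$ independent signs. The Cauchy-Schwarz inequality gives \eqref{contig}.

Now let $E$ be the event that the estimator is at distance at least $\gamma/2$ from $S(P_0)$. If $P_0^{\otimes n}(E)\geq1/8$ we are done. Otherwise \eqref{contig} provides $\theta$ with $P_\theta^{\otimes n}(E)<1/2$. Outside $E$, the distance to $S(P_\theta)$ is at least $\gamma/2$.
\end{proof}

\subsection{Tools used in the proofs}

\noindent\textbf{(T1)} \textit{Variational inequality} \cite{BLM}. Let $\nu',\nu$ be probability measures and let $\KL$ be the Kullback-Leibler divergence. For bounded measurable $\phi$,
\[
\int\phi\,d\nu'\leq\KL(\nu',\nu)+\log\int e^\phi d\nu .
\]

\noindent\textbf{(T2)} \textit{Efron-Stein and McDiarmid inequalities} \cite{BLM}. Let $S$ be a square integrable function of $X_1,\dots,X_n$, and let $S_i$ be its value when $X_i$ is replaced by an independent copy. Then $\Var S\leq\frac12\sum_i\E(S-S_i)^2$. If replacing one observation always changes $S$ by at most $1/n$, then $\P(S>\E S+\sqrt{t/(2n)})\leq e^{-t}$.

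\medskip\noindent\textbf{(T3)} \textit{Empirical process bounds} (\cite{BLM}, \cite{LT}). If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, symmetrization and contraction give
\[
\E\sup_{u\in\Sd}|(P_n-P)\phi(\sca\cdot u)|\leq4\sqrt{\E|X|^2/n}.
\]
The Vapnik-Chervonenkis bound gives $\E\sup_u\|F_{n,u}-F_u\|_\infty\leq C\sqrt{d/n}$ with a universal $C$.

\medskip\noindent\textbf{(T4)} \textit{Log-concave laws.} Log-concavity is preserved by products and by surjective affine maps, and a real log-concave variable $\xi$ satisfies $\P(\xi\leq\E\xi)\leq1-1/e$, see \cite{LV}. A centered log-concave density on $\R$ or $\R^2$ with identity covariance is at most $Ce^{-c|x|}$, with universal constants, see \cite{KS}.

\medskip\noindent\textbf{(T5)} \textit{Existence of floating bodies} (\cite{MR} for convex bodies, \cite{Bob} for measures, see also \cite{NSW}). If $P$ is centrally symmetric and log-concave and $1/2<\alpha<1$, then $\max_{x\in\cT_\alpha(P)}\sca xu=Y(u,\alpha)$ for every $u\in\Sd$.

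\begin{thebibliography}{99}

\bibitem{A26} A. Ahidar-Coutrix. Bahadur--Kiefer theory for the sliced quantile process. arXiv:2612.23403, 2026.

\bibitem{AB} A. Ahidar-Coutrix and P. Berthet. Convergence of multivariate quantile surfaces. arXiv:1607.02604, 2016.

\bibitem{AuB} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \textit{J. Mach. Learn. Res.}, 8, 2007.

\bibitem{BM} D. Bartl and S. Mendelson. A uniform Dvoretzky-Kiefer-Wolfowitz inequality. arXiv:2312.06442.

\bibitem{BMZ} O. Ben-Eliezer, D. Mikulincer and I. Zadik. Archimedes meets privacy: on privately estimating quantiles in high dimensions under minimal assumptions. arXiv:2208.07438, 2022.

\bibitem{Bob} S. G. Bobkov. Convex bodies and norms associated to convex measures. \textit{Probab. Theory Related Fields}, 147, 2010.

\bibitem{Boe} M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

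\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Bru} V.-E. Brunel. Concentration of the empirical level sets of Tukey's halfspace depth. \textit{Probab. Theory Related Fields}, 173, 2019.

\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \textit{Proc. 58th FOCS}, 2017.

\bibitem{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.

\bibitem{Falk} M. Falk. Relative deficiency of kernel type estimators of quantiles. \textit{Ann. Statist.}, 12, 1984.

\bibitem{Hor} J. L. Horowitz. A smoothed maximum score estimator for the binary response model. \textit{Econometrica}, 60, 1992.

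\bibitem{KS} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \textit{Ann. Statist.}, 44, 2016.

\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \textit{Bernoulli}, 23, 2017.

\bibitem{KM} L. Kong and I. Mizera. Quantile tomography: using quantiles with multivariate data. \textit{Statist. Sinica}, 22, 2012.

\bibitem{LS} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \textit{Adv. Neural Inf. Process. Syst.}, 15, 2002.

\bibitem{LT} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms}, 30, 2007.

\bibitem{MR} M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \textit{Geom. Dedicata}, 37, 1991.

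\bibitem{MZ} A. Minasyan and N. Zhivotovskiy. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024, 2023.

\bibitem{NSW} S. Nagy, C. Sch\"utt and E. M. Werner. Halfspace depth and floating body. \textit{Stat. Surv.}, 13, 2019.

\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In \textit{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer, 2000.

\end{thebibliography}

\end{document}
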